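# A Short Analysis of Dynamic Scaled Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DYSC algorithm of Li, Ramsundar and Russell draws weighted samples of $k$ independent continuous variables conditioned on their sum. Their main result is that it gives unbiased estimates with finite variance in $O(k)$ expected time per sample. We prove this result, with all of its runtime constants, by induction from one observation about the algorithm's first step. The proof does not use the joint proposal density or the geometry of the simplex. It needs weaker assumptions, and it lowers the bounds on the mean and variance of the number of rejections from $O(k)$ to $O(\log k)$ and $O(\log^2 k)$. We also give a shorter proof of the accompanying NP-hardness theorem.

## 1 Introduction

A draw from a continuous prior almost never satisfies an exact constraint, so a sampler has to build the constraint into its proposals. Li, Ramsundar and Russell [6] study the basic case of a sum.

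**Problem 1** (Conditioning on a sum)**.** *Let $X_1,\dots,X_k$ be independent and non-negative, with densities $p_1,\dots,p_k$, and let $s>0$. Produce weighted samples from their distribution given $\sum_i X_i=s$.*

Their algorithm, DYSC, proposes the variables in order. Each proposal has mean equal to the unspent sum divided by the number of variables left, and a draw that overspends is rejected. The main result of [6] has two parts.

- **Correctness** (their Theorems 3 and 4). The resulting estimator is unbiased, and its variance is finite and of order $1/N$ for $N$ samples.
- **Runtime** (their Lemmas 7–9). The number of rejections has mean at most $k-1$ and variance at most $2k-2$. The number of draws reaches $4k-3$ with probability at most $1/(2k-2)$.

Their analysis uses nine lemmas. Ours uses one, together with the fact that DYSC, after accepting its first value, is DYSC on $k-1$ variables.

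Sec. 2 reviews earlier work. Sec. 3 reproves the hardness theorem and is independent of the rest. Sec. 4 proves the main result, and Sec. 5 compares the two analyses.

## 2 Background and Previous Analysis

The closest work is [6] itself, and we know of no other proof of its guarantees. Its correctness argument constructs the joint density of the output, determines its support, proves it continuous inside the simplex, and bounds it below. Its runtime argument uses Markov's inequality to bound each rejection probability by $1/2$, and then sums geometric variables. Our comparisons refer to the published text, which defers full proofs to a supplement that we have not consulted.

We keep two ideas from that analysis: Markov's inequality, and the cancellation of the proposal against the weight. Updating a weight one variable at a time is standard in sequential importance sampling [5]. It is also classical that the number of trials in rejection sampling is geometric and independent of the accepted value (for the method, see [4, Ch. II]). We include the one-line proof.

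Broniatowski and Ritov [1] had earlier adapted proposals to the remaining sum, in an asymptotic study of conditioned random walks. For deterministic constraints, DeSalvo [3] gives exact samplers and Spencer [8] gives a sequential Monte Carlo sampler. We use no results from these three works.

## 3 Why Is the Problem Hard?

The hardness theorem of [6] for continuous variables concerns the following task.

**Problem 2** (Finding a sample of high density)**.** *The input consists of $s$, a threshold $\epsilon>0$, and densities $p_i$ that are positive on $[0,\infty)$, all described by finitely many finite-precision parameters. Find $x$ with $\sum_i x_i=s$ and $\prod_i p_i(x_i)>\epsilon$, or report that there is none.*

**Theorem 1** ([6, Theorem 2])**.** *Problem 2 is NP-hard.*

As in [6], we encode SUBSET-SUM by priors with two peaks and then round. Continuous encodings of this problem go back at least to Sahni [7]. Our choice of prior replaces the Gaussian estimates of [6] by the inequality $1+\sum d_i\le\prod(1+d_i)$ for $d_i\ge0$.

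*Proof.* Given positive integers $a_1,\dots,a_k,s$, it is NP-complete to decide whether $\sum_i t_i=s$ for some choice of $t_i\in\{0,a_i\}$ [2]. For $x\ge0$, let $d_i(x)$ be the distance from $x$ to $\{0,a_i\}$, and put

$$p_i(x)=\frac{b_i}{(1+d_i(x))^2},\qquad b_i=\frac{a_i+2}{3a_i+2}.$$

This is a positive continuous density, since $\int_0^\infty(1+d_i)^{-2}=\frac{2a_i}{a_i+2}+1$. Let $B=\prod_i b_i$, and let $\epsilon$ be a power of two in $[B/4,B)$. The construction takes polynomial time.

A solution $t$ of the SUBSET-SUM instance has density $B>\epsilon$. Conversely, if $x$ solves Problem 2, then

$$1+\sum_i d_i(x_i)\le\prod_i\bigl(1+d_i(x_i)\bigr)<\sqrt{B/\epsilon}\le2.$$

Rounding each $x_i$ to a nearest $t_i\in\{0,a_i\}$ therefore changes the sum by less than $1$. Both $\sum_i t_i$ and $s$ are integers, so they are equal. □

## 4 DYSC: A Recursive Analysis

Write $g_i(\cdot\mid r)$ for the proposal density of variable $i<k$ when the unspent sum is $r$. In the notation of [6], this is $\tilde q(\cdot\mid\eta_i)$ with $\eta_i=r/(k-i+1)$. Its truncation to $[0,r]$ is

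$$q_i(x\mid r)=\frac{g_i(x\mid r)}{\int_0^r g_i(y\mid r)\,dy},\qquad 0\le x\le r.$$

Alg. 1 is the algorithm of [6] with its outer loop written as a recursion. We omit its branch for $r=0$, which is reached with probability zero because the proposals have densities.

> **Algorithm 1:** $\mathrm{DYSC}(i,r)$, started at $(1,s)$
>
> 1. If $i=k$, return the sample $(r)$ with weight $p_k(r)$.
> 2. Draw independently from $g_i(\cdot\mid r)$ until a value $X\in[0,r]$ appears.
> 3. Using fresh randomness, compute $(Y',W')\leftarrow\mathrm{DYSC}(i+1,r-X)$.
> 4. Return the sample $Y=(X,Y')$ with weight $W=W'\,p_i(X)/q_i(X\mid r)$.

### 4.1 Basic assumptions

We assume the following, for some constants $0<c,M<\infty$ and all $0<r\le s$.

1. Every $p_i$ is at most $M$ on $[0,s]$.
2. For $i<k$, $g_i(x\mid r)$ is jointly measurable, and in $x$ it is a density on $[0,\infty)$ with mean $r/(k-i+1)$.
3. For $i<k$ and $0\le x\le r$, we have $q_i(x\mid r)\ge c$.

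These follow from the assumptions of [6]. There the priors are continuous, which gives (1). The proposals are continuous and are scaled as in (2). They also have positive continuous lower bounds $f_i$ that do not depend on the scaling. Truncation only increases a density on $[0,r]$, so (3) holds with $c=\min_i\min_{[0,s]}f_i$.

Given the first accepted value $X=x<s$, line 3 runs DYSC on the priors $p_2,\dots,p_k$ with target $s-x$. This smaller instance satisfies (1)–(3) with the same $M$ and $c$. Both inductions below apply their hypothesis to it.

### 4.2 The first step

Let $R$ be the total number of rejected draws. For $k\ge2$, write $R=G+R'$, where $G$ counts the rejections before the first accepted value $X$, and $R'$ counts those in the recursive call.

**Lemma 1.** *The value $X$ has density $q_1(\cdot\mid s)$, and $G$ is independent of $R'$. The mean $\mu=\mathbb E[G]$ satisfies*

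$$\mu\le\frac1{k-1},\qquad \mathbb E[G^2]=\mu+2\mu^2.$$

*Proof.* The first proposal has mean $s/k$. By Markov's inequality, it is rejected with probability $\rho\le1/k$. For $j\ge0$ and $x\in[0,s]$,

$$P(G=j,\ X\in dx)=\rho^j g_1(x\mid s)\,dx=\rho^j(1-\rho)\cdot q_1(x\mid s)\,dx.$$

So $X$ has the stated density, and $G$ is geometric with mean $\mu=\rho/(1-\rho)\le1/(k-1)$ and second moment $\mu+2\mu^2$. The product form shows that $G$ is independent of $X$. Hence it is independent of $R'$, which depends only on $X$ and fresh randomness. □

### 4.3 Correctness Proof

Let $\Delta_s^{k-1}=\{x\in[0,\infty)^k:\sum_i x_i=s\}$. We integrate over it with respect to $dx_1\cdots dx_{k-1}$, read as a unit point mass when $k=1$. For measurable $E\subseteq\Delta_s^{k-1}$ and independent outputs $(Y_1,W_1),\dots,(Y_N,W_N)$, define

$$p_E=\int_E\prod_{i=1}^k p_i(x_i)\,dx,\qquad \widehat{p_E}=\frac1N\sum_{j=1}^N W_j\,I(Y_j\in E).$$

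**Theorem 2.** *Let $K=M^k/c^{k-1}$. Almost surely, DYSC halts with $Y\in\Delta_s^{k-1}$ and $0\le W\le K$. Moreover,*

$$\mathbb E[\widehat{p_E}]=p_E,\qquad \mathrm{Var}[\widehat{p_E}]\le\frac{Kp_E-p_E^2}{N}.$$

*Proof.* We prove the first assertion, together with $\mathbb E[W I(Y\in E)]=p_E$, by induction on $k$. For $k=1$ both are immediate from line 1.

For $k\ge2$, line 2 halts by Lemma 1. Line 4 then prepends $X$ to a vector with sum $s-X$, and multiplies the weight by a factor in $[0,M/c]$. This gives the first assertion. Conditioning on $X=x$, and using the induction hypothesis and Tonelli's theorem, we get

$$\mathbb E[W I(Y\in E)]=\int_0^s q_1(x\mid s)\,\frac{p_1(x)}{q_1(x\mid s)}\int_{\Delta_{s-x}^{k-2}}I\bigl((x,y)\in E\bigr)\prod_{i=2}^k p_i(y_i)\,dy\,dx=p_E,$$

where $y=(y_2,\dots,y_k)$. This completes the induction.

Thus $\widehat{p_E}$ averages $N$ independent variables in $[0,K]$ with mean $p_E$. Each has second moment at most $Kp_E$, which gives the variance bound. □

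When $p_\Delta>0$, where $\Delta=\Delta_s^{k-1}$, the posterior probability of $E$ is $p_E/p_\Delta$. Dividing the weights by the constant $p_\Delta$ gives the theorem for this normalized target. If that constant is unknown, $\widehat{p_E}/\widehat{p_\Delta}$ converges almost surely to the posterior probability by the law of large numbers.

### 4.4 Runtime Bounds

The total number of draws is $T=R+k-1$. Write $H_n=\sum_{j=1}^n1/j$, with $H_0=0$.

**Theorem 3.** *For $k\ge2$,*

$$\mathbb E[R]\le H_{k-1}\le k-1,\qquad \mathrm{Var}[R]\le1+H_{k-1}^2\le2k-2,$$

$$P(T\ge4k-3)\le\frac{2}{9(k-1)}<\frac1{2k-2}.$$

*Proof.* We show by induction on $k\ge1$ that

$$\mathbb E[R]\le H_{k-1},\qquad \mathbb E[(R-1)^2]\le1+H_{k-1}^2. \tag{$*$}$$

For $k=1$ we have $R=0$, and both hold. For $k\ge2$, the induction hypothesis bounds the moments of $R'$ given $X$, and hence also unconditionally. By Lemma 1, $\mathbb E[R]\le H_{k-2}+\mu\le H_{k-1}$. Since $\mu\le1$, we have $\mathbb E[G^2]-2\mu=2\mu^2-\mu\le\mu^2$. Independence now gives

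$$\begin{aligned}
\mathbb E[(R-1)^2]&=\mathbb E[(R'-1)^2]+2\mu\,\mathbb E[R']+\bigl(\mathbb E[G^2]-2\mu\bigr)\\
&\le1+(H_{k-2}+\mu)^2\ \le\ 1+H_{k-1}^2.
\end{aligned}$$

This proves $(*)$.

Next, $1+H_n^2\le2n$ for $n\ge1$: equality holds at $n=1$, and $H_n^2-H_{n-1}^2=(H_n+H_{n-1})/n\le2$. Therefore

$$\mathrm{Var}[R]\le\mathbb E[(R-1)^2]\le1+H_{k-1}^2\le2(k-1).$$

Finally, $T\ge4k-3$ means $R-1\ge3(k-1)$. Markov's inequality for $(R-1)^2$ gives the tail bound. □

In particular, DYSC runs in $O(k)$ expected time when each draw, and each evaluation of a density or distribution function, has unit cost. Theorems 2 and 3 together contain the whole main result of [6].

## 5 Discussion and Generalization

**What is removed:** The weight is bounded one factor at a time, and the proposal cancels one integral at a time. So the support, continuity and lower bounds of the joint densities (Lemmas 3, 5 and 6 of [6]) are never needed. Compactness is used only for the interval $[0,s]$, to check that the original assumptions imply ours.

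**Dependence between stages:** The sketch of Lemma 8 in [6] adds the variances of the rejection counts as if the counts were independent. In general, however, their parameters depend on the values accepted earlier, and a rejection bound of $1/2$ is not enough by itself. Consider an abstract process whose first stage tosses a fair coin. The other $k-2$ stages reject each draw with probability $1/2$ after heads, and never after tails. The total then has variance at least $(k-2)^2/4$. Our proof avoids this issue because it keeps the full Markov bound $1/k$ and uses independence only at the first step.

**The lower bound on proposals:** A single positive function $f$ cannot lie below untruncated densities of arbitrarily small mean on all of $[0,\infty)$, since each mean would be at least $\int xf(x)\,dx$. Assumption (3) asks for a bound only on $[0,r]$, and it is easy to satisfy. Let $g$ be any positive continuous density on $[0,\infty)$ with mean one, such as the exponential, and take $g_i(x\mid r)=g(x/\eta_i)/\eta_i$. For $x\le r$ we have $x/\eta_i\le k$ and $\eta_i\le s$, so (3) holds with $c=\min_{[0,k]}g/s$.

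**Generalization:** The priors need not be identical, continuous or positive, and Theorem 3 uses only Assumption (2). As in [6], the bound on the estimator's variance is for fixed $k$. The constant $K$ may grow rapidly with $k$.

## 6 Conclusion

The guarantees for DYSC follow from the law of its first step and two short inductions. The argument recovers the unbiasedness, variance and runtime bounds of [6] under weaker assumptions. It also shows that a run makes at most $k-1+H_{k-1}$ draws on average.
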